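# A Spin-Glass Threshold at $K=eN^3$ for Modern Hopfield Networks with Random Unit Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a modern Hopfield network become glassy when its memories have no structure? We consider the continuous softmax network with $K$ independent uniform unit patterns in dimension $N\to\infty$, and find a sharp threshold at $K=eN^3$, where $e$ is Euler's number. Suppose that $K/N^3\to\gamma$ and $K\ge N^{1+a}$ for some $a>0$. If $\gamma\le e$, then with high probability, at every temperature, all stable states not dominated by a single pattern coincide up to a vanishing distance. If $e<\gamma<\infty$, this remains true up to the inverse temperature $\beta_g=N+1-2\sqrt{e/\gamma}$. For every $\gamma\in(e,\infty]$, the network has with high probability exponentially many separated spurious attractors just above $\beta_g$. We also prove that for all $K=O(N^3)$, a stable state is either concentrated on one pattern or has entropy within a constant of $\log K$.

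---

A modern Hopfield network (MHN) moves its state toward a softmax-weighted average of stored patterns, the operation that also defines transformer attention [1]. Besides the patterns themselves, it can stabilize mixtures of them. In the classical Hopfield model, the proliferation of spurious states defines the spin-glass phase of Amit, Gutfreund and Sompolinsky [2].

Schimmenti and Ciarchi [3] relate the bifurcations of an MHN to the Gram matrix of its patterns. Independent patterns are their reference case. In simulations they see a single transition, from one delocalized state to retrieval, and they attribute the lack of intermediate attractors to the featureless spectrum. Their criterion decides the stability of a given fixed point. It leaves open which fixed points exist, and whether the random model has a glass phase.

Earlier results concern other aspects of the landscape. Capacity calculations describe the retrieval states [1,4]. Gayrard constructs mixtures of finitely many patterns in networks of binary neurons [5]. The attractors of an MHN with equal-norm patterns are modes of a Gaussian kernel density estimate, and these have been counted for designed configurations [6] and for random samples on the line [7]. We know of no result that controls all stable mixtures of the continuous random model at all temperatures.

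Here we show that, for independent unit patterns, the answer depends on the load. The one-step picture of [3] is correct from superlinear polynomial loads up to $K=eN^3$. Beyond that load a glass phase appears, and we locate its onset.

## I. Stability of mixture states

Let $\xi_1,\dots,\xi_K$ be the rows of $\Xi$, with $|\xi_\mu|=1$. The dot-product and Euclidean networks of [3] then coincide:
$$\dot x=\Xi^\top w-x,\qquad w=\operatorname{softmax}(\beta\,\Xi x).$$
Write $G=\Xi\Xi^\top$, $F(w)=\operatorname{diag}(w)-ww^\top$ and $H(w)=-\sum_\mu w_\mu\log w_\mu$. We call a fixed point *weakly stable* if
$$\beta\,\lambda_{\max}(F(w)G)\le1,$$
and an *attractor* if the inequality is strict. Every local minimum of the energy is weakly stable. A fixed point is a *$\delta$-mixture* if $\max_\mu w_\mu\le1-\delta$.

Two fixed points at the same $\beta$ satisfy
$$\beta|x-x'|^2=\mathrm{KL}(w\|w')+\mathrm{KL}(w'\|w)\ge\|w-w'\|_1^2 ,$$
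so we measure their separation by $\beta|x-x'|^2$.

## II. Random patterns

From now on the patterns are independent and uniform on the unit sphere of $\mathbb R^N$. "With high probability" (w.h.p.) refers to $N\to\infty$.

**Theorem 1 (no intermediate localization).** Fix $\Gamma,\delta>0$ and let $K\le\Gamma N^3$. There is $C=C(\Gamma,\delta)$ such that w.h.p., simultaneously for all $\beta>0$, every weakly stable $\delta$-mixture satisfies
$$\beta|x|^2\le C,\qquad H(w)\ge\log K-C,\qquad \beta\le N+C .$$

For the next two results, assume $K/N^3\to\gamma$. When $\gamma\in(e,\infty]$, set
$$\beta_g=N+1-2\sqrt{e/\gamma}.$$

**Theorem 2 (at most one mixture, asymptotically).** Let $\gamma<\infty$, let $K\ge N^{1+a}$ for a fixed $a>0$, and fix $\delta>0$. W.h.p., any two weakly stable $\delta$-mixtures at the same $\beta$ satisfy $\beta|x-x'|^2\le\delta$. This holds simultaneously

1. for all $\beta>0$, if $\gamma\le e$;
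2. for all $\beta\le\beta_g$, if $\gamma>e$.

**Theorem 3 (glass phase).** Let $\gamma\in(e,\infty]$. There is $\tau_\gamma>0$, with $\tau_\infty=\infty$, such that the following holds for each fixed $\tau\in(0,\tau_\gamma)$ and some $c,C>0$ depending on $\gamma,\tau$. At $\beta=\beta_g+\tau$ there are w.h.p. at least $e^{cN}$ attractors that satisfy $H(w)\ge\log K-C$ and, pairwise, $\beta|x-x'|^2\ge c$.

In the range of Theorem 2, the weights of all stable states thus lie near at most $K+1$ points of the simplex: its vertices and one delocalized state. In the range of Theorem 3, exponentially many attractors exist, each spread over the whole memory.

## III. Origin of the threshold

This section explains the constants. The proofs are in the Supplementary Information.

Put $\theta=\beta x/\sqrt N$, $q=|\theta|^2$, $\beta=N+B$ and $\kappa=\sqrt\gamma$, with $\gamma$ finite and positive. Away from individual patterns, the rescaled negative energy behaves like
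$$Y(\theta)-\frac\kappa4(q-B)^2,\qquad N\,\mathbb E\,Y(\theta)Y(\theta')=e^{\theta\cdot\theta'}-1, \tag{1}$$
where $Y$ is a centered Gaussian field. The field is sampling noise, of original size $\sqrt{N/K}$. The quartic term comes from the fourth cumulant of a spherical pattern, of size $1/N$. The two balance at $K\asymp N^3$.

On each sphere, $Y$ is a mixed spherical spin glass. By the known trivialization criterion [8–10], it is simple for $q<1$, where its maximum is $\mathcal E(q)=\sqrt q\,e^{q/2}$. The radius is a dynamical variable, however, and the profile
$$\mathcal F(q)=\mathcal E(q)-\frac\kappa4(q-B)^2$$
has $\mathcal F''(1)=(\sqrt e-\kappa)/2$. For $\gamma<e$, the delocalized branch therefore folds before it reaches $q=1$. For $\gamma>e$ it gets there, and $\mathcal F'(1)=0$ gives $\beta=\beta_g$.

The main difficulty is to exclude all other branches. The spheres with $q>1$ are glassy at every load, and we must show that below the threshold every one of their local maxima is unstable in the full space. For bounded $q$ we use a first-moment estimate that includes the radial direction. For large $q$ the Gaussian approximation fails, and we use a separate inequality for the patterns themselves.

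Several tools are borrowed. The first-moment estimate follows the Kac–Rice calculations of [9,11], and approximate critical points in the trivial phase were controlled in [12]. Sellke [13] used two close replicas to obtain concavity near ground states of even models. The passage from disorder chaos to many valleys is due to Chatterjee [14]; see also [15,16]. We use PAC-Bayesian smoothing as in [17], interpolation as in [18], and the ground-state formula of Chen and Sen [10].

## IV. Discussion and Outlook

A featureless Gram spectrum does not force a simple bifurcation diagram. At $K\asymp N^3$, the spectral estimate of [3] is $N-2/\sqrt\gamma+o(1)$ and shows nothing special at $\gamma=e$. The threshold is set by a fourth cumulant competing with sampling noise of all orders.

Our results have limits. Theorem 2 identifies mixtures up to a vanishing distance and does not give an exact count. At proportional load $K\asymp N$, only Theorem 1 applies. For finite $\gamma>e$, the glass phase occupies a window of order one in $\beta$, whose upper edge we do not determine. The normalization also matters: for Gaussian patterns the quartic term in (1) is absent, and we make no claim about that ensemble.

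---

# Supplementary Information

## I. Useful identities and notation

Constants $c,C>0$ may change between lines and do not depend on $N$. Set
$$v_\mu=\sqrt N\xi_\mu,\quad r=|\theta|=\sqrt q,\quad \lambda=N/\beta,\quad \Delta=\lambda-1,\quad \sigma=\sqrt{N/K},$$
and $Z(\theta)=K^{-1}\sum_\mu e^{v_\mu\cdot\theta}$. Then $w_\mu\propto e^{v_\mu\cdot\theta}$, and fixed points are the critical points of $\log Z-\lambda q/2$. A weakly stable one satisfies
$$\mathbb E_wv=\lambda\theta,\qquad \operatorname{Cov}_w(v)\preceq\lambda I. \tag{S1}$$
At fixed points, $\log K-H(w)=\lambda q-\log Z$ and $\beta|x-x'|^2=\lambda|\theta-\theta'|^2$.

For a single pattern $v$,
$$\mathbb E e^{v\cdot\theta}=\sum_{k\ge0}\frac{(q/2)^k}{k!}\prod_{j<k}\Big(1+\frac{2j}N\Big)^{-1}=\exp\Big(\frac q2-\frac{q^2}{4N}+O(N^{-2})\Big). \tag{S2}$$
The expansion holds with derivatives on bounded sets, and the series is always at most $e^{q/2}$. Let $\varphi$ be the standard normal density. A coordinate of $v$ has density proportional to $(1-t^2/N)_+^{(N-3)/2}$, and this density equals
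$$\varphi(t)\big(1+O((1+t^4)/N)\big)\quad\text{uniformly in }t\in\mathbb R. \tag{S3}$$

**Lemma 1.** Fix $\rho\ge1$ and a measurable function $\Psi$ that is bounded above and of at most exponential growth. Let $z$ be an independent standard normal variable. With probability at least $1-e^{-N}$, all $\theta$ with $q+1\le\rho^2$ satisfy
$$\sum_\mu\mathbb E_z\Psi(v_\mu\cdot\theta+z)\le K\,\mathbb E\big[e^{\Psi(v\cdot\theta+z)}-1\big]+N(1+\log\rho).$$

*Proof.* Let $\pi=\mathcal N(0,\rho^2I/N)$ and $D(\vartheta)=\sum_\mu\Psi(v_\mu\cdot\vartheta)-K\mathbb E[e^{\Psi(v\cdot\vartheta)}-1]$. Since $\mathbb Ee^{D(\vartheta)}\le1$, we have $\int e^Dd\pi\le e^N$ with the stated probability. The Gibbs variational inequality then gives $\int D\,d\pi'\le N+\mathrm{KL}(\pi'\|\pi)$. Take $\pi'=\mathcal N(\theta,I/N)$. The divergence is at most $N\log\rho$, and $v\cdot\vartheta$ has the law of $v\cdot\theta+z$ because $|v|^2=N$. ∎

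## II. Delocalization of stable mixtures

We prove Theorem 1. Let $\theta$ be a weakly stable $\delta$-mixture. The trace of (S1) gives $\beta\le N+\lambda q$, which settles the case $\theta=0$. Otherwise put $h_\mu=v_\mu\cdot\theta/r$. Under $w$, the variable $h$ has mean $m=\lambda r$ and variance at most $\lambda$.

### A. A priori bounds

W.h.p. $|v_\mu\cdot v_{\mu'}|\le N/2$ for all $\mu\ne\mu'$, and every set $A$ of $n$ patterns satisfies
$$\Big|\frac1n\sum_{\mu\in A}v_\mu\Big|\le3\sqrt{N/n}+\sqrt{2\log(eK/n)}. \tag{S4}$$
Both statements are union bounds. The second uses the fact that a vector with moment generating function at most $e^{q/2}$ has norm above $\sqrt N+\sqrt{2s}$ with probability at most $e^{-s}$ [19].

The variance in the direction of the heaviest pattern is at least $w_{\max}(1-w_{\max})N/4$. Hence $w_{\max}\le4\lambda/(\delta N)$. The set $A=\{\mu:|h_\mu-m|\le2\sqrt\lambda\}$ has weight at least $3/4$. By (S4), its size $n$ satisfies
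$$cN/\lambda\le n\le eKe^{-t_+^2/2},\qquad t=m-C\sqrt\lambda. \tag{S5}$$
In particular $m\le C\sqrt\lambda+C\sqrt{\log N}$. Since $N-m^2\le N\lambda$, we get $\lambda\ge\frac12$ and $r\le C\sqrt{\log N}$. Jensen's inequality, (S4) and $K\ge cN/\lambda$ give
$$\log Z\ge-Cr\sqrt\lambda. \tag{S6}$$
It therefore suffices to prove $\lambda q\le C$.

We claim that
$$r\Delta=m-r\le C\sqrt\lambda+C(r\sqrt\lambda)^{1/2}. \tag{S7}$$
We may assume $t\ge r+1+\sqrt{2\lambda}$. Then (S5) gives $Ke^{-q/2}\ge cNe^r$, and we show that
$$\log Z\ge q/2-Cr\sqrt\lambda .$$
For bounded $r$ this is (S6). For $r$ above a large constant, apply Lemma 1 with $\Psi=-\mathbf 1_{[\lceil q\rceil,\infty)}$ and $\rho^2=\lceil q\rceil+1$, which involves $O(\log N)$ choices. Together with (S3), it yields
$$KZe^{1/2-q}\ge\sum_\mu\mathbb P_z(v_\mu\cdot\theta+z\ge\lceil q\rceil)\ge cKe^{-q/2}/r,$$
as needed. On the other hand,
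$$\tfrac34Z\le\frac nKe^{r(m+2\sqrt\lambda)}\le\exp\big(1-t^2/2+rt+Cr\sqrt\lambda\big).$$
Hence $(t-r)^2\le C+Cr\sqrt\lambda$, which proves (S7).

If $\lambda\ge2$, then (S7) gives $r\sqrt\lambda\le C$. It remains to exclude, for a large constant $r_0$, the case
$$\tfrac12\le\lambda\le2,\qquad r_0\le r\le C\sqrt{\log N},\qquad\Delta\le Cr^{-1/2}. \tag{S8}$$
The constants below do not depend on $r_0$.

### B. Transverse stability

Write $v_\mu=h_\mu\theta/r+\sqrt{N-h_\mu^2}\,u_\mu$, with $u_\mu$ a unit vector in $\theta^\perp$. On $\theta^\perp$ define
$$T=\sum_\mu a_\mu\big((N-1)u_\mu u_\mu^\top-I\big),\qquad a_\mu=w_\mu\frac{N-h_\mu^2}{N-1}.$$
Let $A_1$ index the $\min(K,\lfloor N/2\rfloor)$ largest $a_\mu$, and let $A_2$ index the rest. Put $S_1=\sum_{A_1}a_\mu$ and $S_2=(N\sum_{A_2}a_\mu^2)^{1/2}$.

**Lemma 2.** W.h.p., for all $\theta$ with $1\le r\le\log N$, the nuclear norm satisfies $\|T\|_*\ge cN(S_1+S_2)-N^{-3}$.

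*Proof.* Fix $\theta$ and split $T=T_1+T_2$ according to $A_1,A_2$. Condition on all $h_\mu$ and on $T_1$. The remaining $u_\mu$ are independent and uniform, and $\mathbb ET_2=0$. The matrix $T_1$ has eigenvalue $-S_1$ with multiplicity at least $N/2-1$, so
$$\mathbb E\|T\|_*\ge\|T_1\|_*\ge cNS_1 .$$
If $\max_{A_2}a_\mu>S_2/N$, then $S_1\ge S_2/3$. Otherwise, expanding the traces gives $\mathbb E\operatorname{tr}T_2^2\ge cNS_2^2$ and
$$\mathbb E\operatorname{tr}T_2^4\le N^4\sum_{A_2}a_\mu^4+3N^3\Big(\sum_{A_2}a_\mu^2\Big)^2\le4NS_2^4.$$
Hölder's inequality then gives $cNS_2\le\mathbb E\|T_2\|_*\le2\mathbb E\|T\|_*$. In both cases $\mathbb E\|T\|_*\ge cN(S_1+S_2)$.

The norm is $2\sqrt NS_2$-Lipschitz in $(u_\mu)_{\mu\in A_2}$. By concentration on products of spheres, it falls below half its mean with probability at most $e^{-cN^2}$. Take a union bound over an $N^{-10}$-net, which has $e^{O(N\log N)}$ points. Both sides of the claimed inequality are $N^5$-Lipschitz in $\theta$. ∎

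By (S1), the traceless matrix $T$ satisfies $T\preceq(\lambda-\sum_\mu a_\mu)I$. Under (S8) we have $\sum_\mu a_\mu\ge1-5q/N$, so $\|T\|_*\le2N(\Delta+5q/N)$.

Some pattern of $A$ has weight at least $3/(4K)$, so $\max_\mu h_\mu=O(\log N)$. Thus $h_\mu^2>N/2$ forces $h_\mu<0$, and $w_\mu\le2a_\mu+e^{-\sqrt{N/2}}$ for every $\mu$. Lemma 2 now gives
$$\sum_{A_1}w_\mu+\Big(N\sum_{A_2}w_\mu^2\Big)^{1/2}\le C(\Delta+6q/N).$$
Since $A$ has weight at least $3/4$, Cauchy–Schwarz and (S5) bound the left side below by $c\sqrt{N/n}\ge ce^{q/20}/N$. For large $r_0$ it follows that $\Delta\ge q/N$, and the right side is at most $C\Delta$.

Let $\ell=\lceil\log(\Delta KZ/N)\rceil$, which is $O(\log N)$, and let $y(s)=e^{s-\ell}$. The numbers $y_\mu=y(v_\mu\cdot\theta)$ lie between $Nw_\mu/(e\Delta)$ and $Nw_\mu/\Delta$. Therefore
$$\sum_\mu y_\mu\ge\frac N{e\Delta},\qquad\sum_\mu\min(y_\mu,y_\mu^2)\le CN. \tag{S9}$$

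### C. Radial stability

Choose $\rho^2\in N^{-1}\mathbb Z$ with $0\le\rho^2-q-1<1/N$. Put $u(s)=s/\rho-\rho$ and $U=u(\ell)$, so that $y=e^{\rho(u-U)}$. For a function $\Psi$ of $s$, write $\langle\Psi\rangle=\sum_\mu\mathbb E_z\Psi(v_\mu\cdot\theta+z)$. By (S9),
$$\langle y\rangle\ge N/(2\Delta),\qquad\langle\min(y,y^2)\rangle\le CN.$$

Under the probability $\langle y\,\cdot\rangle/\langle y\rangle$, the index $\mu$ has law $w$ and $z$ is an independent $\mathcal N(1,1)$ variable. So $s$ has mean $\lambda q+1$ and variance at most $\lambda q+1$. Write $\lambda q+1=\rho^2(1+\Delta')$, where $\Delta/2\le\Delta'\le\Delta$. Then $u$ has mean $\rho\Delta'$ and variance at most $1+\Delta'$.

If $U\le-2$, Chebyshev's inequality gives $\langle y\mathbf 1_{y>1}\rangle\ge N/(4\Delta)\ge c\sqrt r\,N$. This is impossible for large $r_0$, so $U>-2$.

Let $M$ be the point of $[\rho^{2/3},\rho]$ closest to $U$, and define
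$$Q=u+\frac{1-u^2}M,\qquad\Psi_1=\rho^{-3/4}yQ,\qquad\Psi=\Psi_1-\tfrac14\min(y,y^2).$$
Since $\rho\Delta'\le C\sqrt\rho$, the mean of $Q$ is at least $\rho\Delta'-(\Delta'+\rho^2\Delta'^2)/M\ge\rho\Delta'/2$. Hence
$$\langle\Psi\rangle\ge(\rho^{1/4}/8-C)N. \tag{S10}$$

We now bound the expectation in Lemma 1. If $U\ge M$, use $Q\le(M-u)_++1/M$. If $U<M$, use $Q\le M=\rho^{2/3}$. In either case $\Psi\le0$ for $u\ge U$, and $\Psi\le1$ everywhere. The inequality $e^\Psi\le1+\Psi+\Psi^2$ gives
$$e^\Psi-1\le\big(\Psi_1+2\Psi_1^2-y^2/8\big)\mathbf 1_{u\le U}.$$

First let $u+\rho$ be exactly standard normal, and set $J=\mathbb E[y^2;u\le U]$. Gaussian integration gives
$$\mathbb E[yQ;u\le U]=\varphi(U+\rho)\frac{U-M}M,\qquad J=\frac{\varphi(U+\rho)}{\varphi(U-\rho)}\int_{-\infty}^{U-\rho}\varphi .$$
The first quantity is positive only if $U>\rho=M$, and then it is at most $J/\rho$.

Under the weight $y^2\mathbf 1_{u\le U}$, the variable $u$ is $\mathcal N(\rho,1)$ conditioned on $u\le U$. So $u-\min(U,\rho)$ has bounded moments, and $Q^2$ has mean at most $C\rho^{4/3}$. Thus $\mathbb E[\Psi_1^2;u\le U]\le C\rho^{-1/6}J$.

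The true density of $u+\rho=(v\cdot\theta+z)/\rho$ also satisfies (S3), by convolution and rescaling. This changes the two quadratic terms by $O(\rho^4J/N)$ and the linear term by at most $C\rho^4N^{-1}e^{-\rho U-\rho^2/2}$. The range $-3\le u\le-2$ alone gives $J\ge ce^{-2\rho U-\rho^2/2-3\rho}$, so the last error is at most $\sqrt J/N$. Altogether,
$$\mathbb E[e^\Psi-1]\le\sqrt J/N-J/16\le4/N^2 .$$

Apply Lemma 1 to the polynomially many pairs $(\rho,\ell)$. It gives $\langle\Psi\rangle\le(4\Gamma+1+\log\rho)N$, which contradicts (S10) for large $r_0$. This proves Theorem 1. ∎

## III. Gaussian limit of the truncated landscape

From now on $K\ge N^{1+a}$, so $\sigma\le K^{-c}$. All points $\theta$ lie in a ball of fixed radius.

Fix a smooth nonincreasing function $\chi$ that equals 1 on $(-\infty,0]$, vanishes eventually, and satisfies $\chi+\chi''\le1$. For instance, take $\chi$ concave where $\chi\ge\frac12$, and stretch it until $|\chi''|\le\frac12$. Set
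$$L=\tfrac1{10}\log(1/\sigma),\qquad f(s)=\int_{-\infty}^se^t\chi(t-L)\,dt,\qquad R(s)=e^s-f(s).$$
Then $|f^{(k)}(s)|\le C\min(e^s,e^L)$ for $k\le3$. Also $R=0$ on $(-\infty,L]$ and $R'''\ge0$, which gives $0\le R,R'\le CR''$.

Define $\bar Z(q)=\mathbb Ef(v\cdot\theta)$ and
$$X(\theta)=\frac1{\sqrt{NK}}\sum_\mu\Big(\frac{f(v_\mu\cdot\theta)}{\bar Z(q)}-1\Big),\qquad Z_0=\frac1K\sum_\mu f(v_\mu\cdot\theta)=\bar Z\,(1+\sigma X).$$
Truncation changes expectations and their first two derivatives by $O(e^{-cL^2})$. Hence (S2) holds for $\bar Z$ in $C^2$, and the covariance of $X$ is that of the field $Y$ in (1), up to $O(N^{-2})$.

With probability $1-e^{-cN}$, the derivatives of $Y$ of order at most three are bounded by $C$ in operator norm [16, Prop. 2.12]. We need an analogue for $X$.

**Lemma 3.** We have $\mathbb E\sup|X|\le C$. With probability $1-e^{-cN}$, the derivatives of $X$ of order at most two are bounded by $C$, and uniformly
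$$\|\nabla^2X(\theta)-\nabla^2X(\theta')\|\le C|\theta-\theta'|^{1/2}+o(1).$$

*Proof.* It suffices to treat the centered sums of $(NK)^{-1/2}f^{(k)}(v_\mu\cdot\theta)(v_\mu\cdot u)^k$ for $k\le2$, indexed by $\theta$ and a unit vector $u$. An unnormalized summand has an increment $D$, over distance $d$, with $\|D\|_4\le Cd$ and $\|D\|_p\le Cpe^L$. By Cauchy–Schwarz, $\mathbb E|D|^p\le Cd^2p!\,(Ce^L)^{p-2}$.

Bernstein's inequality bounds the increment of the normalized sum by $C(d\sqrt s+e^L\sigma s)$, with probability $1-2e^{-sN}$. Chain through $2^{-j}$-nets for $j\le10\log_2K$, taking $s$ a large multiple of $j$. Below the last scale, use the deterministic Lipschitz bound $K^3$. The resulting modulus of continuity is $C\sqrt d+Ce^L\sigma\log^2K$. Bernstein's inequality at one index gives the uniform bounds, and integrating the tails gives the expectation bound. ∎

For fixed $\varepsilon\in[0,1]$, let $X^1,X^2$ be built from two pattern sets that share $\lfloor(1-\varepsilon)K\rfloor$ patterns and are otherwise independent. Let $Y^1,Y^2$ be jointly Gaussian copies of $Y$ with correlation $1-\varepsilon$. Consider
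$$\mathcal T(X)=\min_{i\in\mathcal I}\max_{j\in\mathcal J}\Big\{c_{ij}+\sum_{l=1}^4e_lX^{k_l}(\theta^l_{ij})\Big\},\qquad e_l\in\{0,\pm1\}.$$
Here $\mathcal I,\mathcal J$ are compact sets of bounded diameter in $\mathbb R^{O(N)}$. The quantities $c_{ij},\theta_{ij}^l$ are deterministic and $C$-Lipschitz in $(i,j)$.

**Lemma 4.** If $\psi$ is bounded with three bounded derivatives, then $\mathbb E\psi(\mathcal T(X))-\mathbb E\psi(\mathcal T(Y))\to0$. If $\mathcal I$ is a point and $c_{ij}=0$, then for $t\le1$
$$\mathbb P(|\mathcal T(X)-\mathbb E\mathcal T(X)|>t)\le2e^{-ct^2N}.$$

*Proof.* Replace $\mathcal I,\mathcal J$ by $\delta$-nets of size $e^{C_\delta N}$. Replace the maximum and minimum by log-sum-exp functions at inverse temperature $C_\delta N/\delta$. By Lemma 3, this changes $\mathcal T$ by $O(\delta)$ w.h.p. For the smoothed version of $\psi\circ\mathcal T$, the absolute values of all $k$-th partial derivatives sum to $O_\delta(N^{k-1})$, for $k\le3$.

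Differentiate its expectation along $\sqrt t\,X+\sqrt{1-t}\,Y$. Use Gaussian integration by parts for $Y$ and a Taylor expansion in each independent summand of $X$. These summands are bounded by $Ce^L/\sqrt{NK}$. The second-order terms cancel up to $O_\delta(N\cdot N^{-2})$, and the remainders total
$$O_\delta\big(KN^2e^{3L}(NK)^{-3/2}\big)=O_\delta(\sigma^{7/10}).$$
Let $N\to\infty$ and then $\delta\to0$.

For the second claim we use Talagrand's inequality [20]. A supremum $S$ of sums of independent centered terms bounded by $U$, with total variance at most $V$, deviates from its mean by $t$ with probability at most $2\exp(-ct^2/(V+U\mathbb ES+Ut))$. Here $U,V\le C/N$ and $\mathbb ES\le C$. ∎

## IV. Stable points of the Gaussian landscape

Write $b=e^{q/2}$, and let $\mathcal E(q)$ be the limit of $\max_{|\theta|^2=q}Y$.

### A. Ground state

The linear part of $Y$ acts as an external field, by rotation invariance. After rescaling, Theorems 1 and 2 of [10] state that the limit exists, in mean and in probability, and that
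$$\mathcal E(q)=\min_\phi\frac12\Big[\phi(0)+\int_0^q\Big(e^t\phi(t)+\frac1{\phi(t)}\Big)dt\Big]. \tag{S11}$$
The minimum is over positive, concave, nonincreasing $\phi$. Put $g(s)=e^s-\int_0^s\phi^{-2}$. Then $\phi$ is the minimizer if $g(q)=0$ and $\int_s^qg\ge0$ for all $s$, with equality wherever the slope of $\phi$ changes. The slope to the left of 0 counts as zero.

For $q\le1$, a constant $\phi$ meets these conditions and gives $\mathcal E(q)=\sqrt q\,e^{q/2}$.

**Lemma 5.** For $q>1$ we have $\mathcal E(q)>b$, and there is $a_q>b$ such that $\mathcal E(q-s)\le\mathcal E(q)-a_qs+O(s^2)$. Moreover, $\mathcal E$ is smooth on a right neighborhood of 1, with $\mathcal E'(1^+)=\sqrt e$ and $\mathcal E''(1^+)=\sqrt e/2$.

*Proof.* Since $e^s\ge es$, every positive nonincreasing $\phi$ satisfies $\phi(0)+\int_0^1e^t\phi\ge e\int_0^1\phi$. The arithmetic–geometric mean inequality in (S11) then gives $\mathcal E(q)\ge2b-\sqrt e>b$.

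For $\ell>0$, define $y>1$ by
$$\int_0^1\frac{u\,du}{u+(1-u)y}=\frac1\ell-\frac1{e^\ell-1}.$$
The solution is unique and analytic, with $y=1+\ell/2+O(\ell^2)$. Set
$$q_0=\frac{y\ell}{e^\ell-1},\qquad q=q_0+\ell,\qquad\phi_0=\sqrt{q_0}\,e^{-q_0/2},\qquad\phi_1=\phi_0/y .$$
Then $q=1+\ell+O(\ell^2)$, and by continuity every $q>1$ occurs. Let $\phi=\phi_0$ on $[0,q_0]$, decreasing linearly to $\phi_1$ at $q$. Substitution gives $g(q_0)=g(q)=\int_{q_0}^qg=0$.

Thus $g'$ has at least two zeros in $(q_0,q)$. It has the sign of $\phi(t)-e^{-t/2}$, which is strictly concave there, so its signs are $-,+,-$. It follows that $g$ is negative and then positive on $(q_0,q)$, that $g\ge0$ on $[0,q_0]$, and that $b\phi_1<1$. Hence $\phi$ is the minimizer.

Restricting or linearly extending $\phi$ gives the claimed inequality for both signs of $s$, with $a_q=b\cosh\log(b\phi_1)>b$. Near $\ell=0$ all quantities are analytic in $q$, so $\mathcal E'=a_q$ there. The two limits follow from $b\phi_1\to1$. ∎

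### B. Two replicas

**Lemma 6.** Let $k(s)=2(e^s+(1-\varepsilon)e^{-s})$ and $0\le s\le q$. The expected maximum of $Y^1(\theta)+Y^2(\theta')$ over $|\theta|^2=|\theta'|^2=q$ and $|\theta-\theta'|^2=4s$ is at most $P_\varepsilon(s)+o(1)$, where
$$P_\varepsilon(s)=\sqrt{k(s)}\,\mathcal E(q-s)+\sqrt{s\,e^{q-s}k'(s)} .$$

*Proof.* Write the pair as $p\pm y$, with $p\perp y$, $|y|^2=s$ and $|p|^2=q-s$. Up to an additive constant, $N$ times the covariance between $(p,y)$ and $(\tilde p,\tilde y)$ is a sum of four exponentials. By the arithmetic–geometric mean inequality, it is at least
$$e^{p\cdot\tilde p}k(y\cdot\tilde y)\ge k(s)e^{p\cdot\tilde p}+e^{q-s}k'(s)(y\cdot\tilde y-s).$$
The second step uses $k(y\cdot\tilde y)\le k(s)$ and the convexity of $k$. Both steps are equalities on the diagonal. Apply the Sudakov–Fernique inequality, comparing with $\sqrt{k(s)}\,Y(p)+\sqrt{e^{q-s}k'(s)/N}\,\mathbf z\cdot y$ for an independent standard normal vector $\mathbf z$. ∎

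By Gaussian concentration and Lipschitz continuity, the bound also holds w.h.p., uniformly over compact sets of $(q,s)$.

For $q\le1$, Cauchy–Schwarz gives
$$P_0(s)=2e^{(q-s)/2}\Big(\sqrt{(q-s)\cosh s}+\sqrt{s\sinh s}\Big)<2\mathcal E(q)\qquad(0<s\le q), \tag{S12}$$
because equality would require $(q-s)\tanh s=s$.

For fixed $q>1$, Lemma 5 and $\sqrt{s(4s+2\varepsilon)}\le2s+\varepsilon/2$ give
$$P_\varepsilon(s)\le2\mathcal E(q)-2(a_q-b)s-\tfrac12(\mathcal E(q)-b)\varepsilon+O((s+\varepsilon)^2).$$
So there is $s_0>0$ such that
$$P_\varepsilon(s)\le2\mathcal E(q)-c(s+\varepsilon)\qquad(0\le s,\varepsilon\le s_0). \tag{S13}$$

### C. First moment with radial stability

Fix $\kappa\in[0,\infty)$ and set $\mathcal L_\eta=Y-\eta q/2-\kappa q^2/4$. Call $\theta$ *$t$-stable* if $|\nabla\mathcal L_\eta|\le t$ and $\nabla^2\mathcal L_\eta\preceq tI$ there. Call $\eta$ *admissible* if $\kappa\le\sqrt e$ or $\eta\ge2\sqrt e-\kappa$.

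**Lemma 7.** For every $C_0,\delta>0$ there is $t>0$ with the following property. W.h.p., for all admissible $\eta\in[-C_0,C_0]$, any two $t$-stable points of norm at most $C_0$ are at distance less than $\delta$.

*Proof. Reduction.* Let $\mathcal G$ be the set of triples $(q,\eta,E)$ with
$$0<q\le1,\qquad E=\mathcal E(q),\qquad\eta=2\mathcal E'(q)-\kappa q,\qquad2\mathcal E''(q)\le\kappa .$$
On $(0,1]$, the function $2\mathcal E'=(q^{-1/2}+q^{1/2})e^{q/2}$ is strictly convex and diverges at 0. Hence $\mathcal G\cap\{|\eta|\le C_0\}$ is compact, and on it $\eta$ determines $q$.

Fix a triple outside $\mathcal G$ with $\eta$ admissible. We show that for small $t$, w.h.p. no $t$-stable point has $|\theta|^2=q$ and $|Y(\theta)-E|\le t$. The derivative bounds extend this to a neighborhood of the triple. By compactness, all $t$-stable points for a given $\eta$ are then near-maximizers of $Y$ close to one sphere with $q\le1$, and (S12) proves the lemma.

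The case $q=0$ is immediate, since $|\nabla Y(0)|\to1$. Let $q>0$.

*Local law.* Add an independent $\mathcal N(0,1/N)$ constant to $Y$. Differentiating the covariance shows that, in the frame $(\theta/r,\theta^\perp)$,
$$Y=bz_0,\qquad\nabla Y=b\,(rz_0+z_1,\ \mathbf g),\qquad\nabla^2Y=b\begin{pmatrix}qz_0+2rz_1+z_2&(r\mathbf g+\mathbf p)^\top\\ r\mathbf g+\mathbf p&W\end{pmatrix}.$$
The variables $z_0,z_1,z_2,\mathbf g,\mathbf p,W$ are independent centered Gaussians. The variance is $1/N$ for $z_0,z_1$ and the coordinates of $\mathbf g,\mathbf p$, and it is $2/N$ for $z_2$. The matrix $W$ is GOE with limiting spectrum $[-2,2]$.

Put $\nu=(\eta+\kappa q)/b$ and $\hat\nu=z_0+z_1/r$. The latter has variance $(1+q)/(qN)$. Regression on $\hat\nu$ gives
$$qz_0+2rz_1+z_2=(\alpha+1)\hat\nu+\zeta,\qquad\alpha=q-\frac1{1+q},$$
where $\zeta$ is independent of $\hat\nu$ and has variance $V/N$, with $V=1+q+1/(1+q)$.

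W.h.p. the spectral measure of $W$ is close to the semicircle law at all points of the sphere simultaneously. As in [21], this follows from a net and the $e^{-cN^2}$ deviation bound of [22]. We may therefore assume $\nu\ge2$. The Stieltjes transform and logarithmic potential of the semicircle law are
$$S(\nu)=\frac{\nu-\sqrt{\nu^2-4}}2,\qquad\Omega(\nu)=\tfrac12S(\nu)^2-\log S(\nu),\qquad\Omega'=S.$$

*Volume bound.* Choose constants $t\ll t_1\ll\varepsilon\ll1$, each small in terms of the next, and put $\nu'=\nu+2\varepsilon$. Let $\mathcal A$ be the event, at a given point, that the spectrum of $W$ is close to the semicircle law, that $|\hat\nu-\nu|\le\varepsilon$ and $|z_0-E/b|\le\varepsilon$, and that
$$\begin{pmatrix}\zeta+\alpha\nu-2\kappa q/b&\mathbf p^\top\\ \mathbf p&W-\nu\end{pmatrix}\preceq\varepsilon I .$$
This event is independent of $\mathbf g$.

Suppose that a point $\theta$ of the kind to be excluded exists. Move from it along the geodesic with tangent vector $y$, where $|(\nu'-W)y|\le t_1$. Then $|y|\le t_1/\varepsilon$, so $\mathcal A$ holds at the endpoint. Since $\nu-W\succeq-\varepsilon I$, the endpoint also has
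$$|\mathbf g|\le|(\nu-W)y|+C(|y|^2+t)\le(1+\varepsilon)t_1 .$$
The volume of this ellipsoid of vectors $y$ is proportional to $1/\det(\nu'-W)$. The endpoints therefore fill a fraction at least $(t_1/r)^Ne^{-N\Omega(\nu')-\varepsilon N}$ of the sphere.

At a fixed location, $\mathbb P(|\mathbf g|\le(1+\varepsilon)t_1)\le C(\sqrt e\,(1+\varepsilon)t_1)^{N-1}$. By Markov's inequality, the probability that $\theta$ exists is at most
$$o(1)+\exp\big(N[\tfrac12+\tfrac12\log q+\Omega(\nu')+3\varepsilon]\big)\,\mathbb P(\mathcal A).$$

On $\mathcal A$, the Schur complement gives
$$\zeta+\alpha\nu-2\kappa q/b+\mathbf p^\top(\nu'-W)^{-1}\mathbf p\le\varepsilon .$$
Apply the exponential Markov inequality with parameter $Ns/2$. Integration over $\mathbf p$ produces $\det(I+s(\nu'-W)^{-1})^{-1/2}$. Since $\varepsilon$ is arbitrarily small, the triple is excluded if $\Sigma_s<0$ for some $s\ge0$, where
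$$\Sigma_0=\frac12+\frac12\log q+\Omega(\nu)-\frac{q\nu^2}{2(1+q)},$$
$$\Sigma_s=\Sigma_0-\frac s2\Big(\alpha\nu-\frac{2\kappa q}b\Big)+\frac{s^2V}8-\frac12\int_0^sS(\nu+s')\,ds' .$$

*The case $q\le1$.* The function $\Sigma_0$ is strictly concave in $\nu$. Its maximum is 0, attained at $\nu=r+1/r$, that is, at $\eta=2\mathcal E'(q)-\kappa q$. Only this value remains. There
$$\partial_s\Sigma_s|_{s=0}=-\frac qb\,(2\mathcal E''(q)-\kappa),$$
which excludes $2\mathcal E''(q)>\kappa$. If $E\ne\mathcal E(q)$, then $\mathcal A$ forces $z_0-q\hat\nu/(1+q)$ to be near $E/b-r\ne0$. This variable is independent of $\hat\nu$, so it supplies an additional exponentially small factor. All triples outside $\mathcal G$ with $q\le1$ are thus excluded.

*The case $q>1$.* Put $u=q-1$, $d=u/(q+1)$ and $s=d^2$. Admissibility implies
$$\kappa u\le b\nu-2\sqrt e .$$
This restates $\eta\ge2\sqrt e-\kappa$, and for $\kappa\le\sqrt e$ it follows from $b\nu\ge2e^{q/2}\ge\sqrt e\,(2+u)$.

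We may therefore replace $2\kappa q/b$ by $(2q/u)(\nu-2e^{-u/2})$, obtaining an upper bound $\tilde\Sigma(\nu)$ for $\Sigma_s$. Since $S$ is decreasing and convex, $\tilde\Sigma$ is concave. Using $1-S(2+s)\le d-d^2/2+d^3/8$ and $\alpha\ge\frac12+u$, we find
$$\tilde\Sigma'(2)=-d-\frac{\alpha d^2}2+\frac{d(1+d)}2+\frac{1-S(2+s)}2\le d^2\Big(\frac14-\frac\alpha2+\frac d{16}\Big)<0 .$$
It remains to check $\nu=2$. There $\Sigma_0=\operatorname{artanh}d-d\le d^3/(3(1-d^2))\le d^2u/6$. We also have
$$S(2+s')\ge1-\sqrt{s'},\quad2\alpha+1=2q+d,\quad1-e^{-u/2}\le\frac{2u}{4+u},\quad V\le\tfrac54(1+q).$$
Consequently
$$\frac{\tilde\Sigma(2)}{d^2}\le\frac u6-\frac d6+\frac{5du}{32}-\frac{qu}{4+u}<0,$$
because $q/(4+u)\ge\frac14+\frac38d$. ∎

## V. Uniqueness of the mixture state

We prove Theorem 2. Here $1/(N\sigma)\to\kappa=\sqrt\gamma<\infty$. By Section II, every weakly stable $\delta$-mixture has $\lambda q\le C$ and $\lambda\ge\frac12$, so it lies in a fixed ball.

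*The discarded terms cannot stabilize a point.* Let $Z_1=Z-Z_0=K^{-1}\sum_\mu R(v_\mu\cdot\theta)$ and $D=\|\nabla^2Z_1\|$. We have $\nabla^2Z_1\succeq0$. Since $R''$ vanishes below $L$,
$$K^{-1}\sum_\mu R''(v_\mu\cdot\theta)\le L^{-2}\,\theta^\top\nabla^2Z_1\theta\le qD/L^2 .$$
Using $R,R'\le CR''$ and Cauchy–Schwarz, we obtain
$$Z_1\le CqD/L^2,\qquad|\nabla Z_1|\le CrD/L. \tag{S14}$$

By Lemma 3 and (S2),
$$\nabla Z_0=\theta Z_0+O(\sigma),\qquad\nabla^2Z_0=(I+\theta\theta^\top)Z_0+O(\sigma).$$
Condition (S1) reads $\nabla Z=\lambda\theta Z$ and $\nabla^2Z\preceq(\lambda I+\lambda^2\theta\theta^\top)Z$. Subtracting and using (S14) gives
$$|\Delta|rZ\le C\sigma+CrD/L,\qquad D\le C(|\Delta|Z+\sigma).$$
As $L\to\infty$ and $Z\ge Z_0\ge\frac12$, we conclude that $|\Delta|r\le C\sigma$.

Suppose now that two such points have $\lambda|\theta-\theta'|^2>\delta$. The last bound gives $|\theta-\theta'|^2\ge\delta/2$. One of the two radii is then bounded below, so $\eta=\Delta/\sigma$ is bounded. At both points it follows that $D=O(\sigma)$, and that $Z_1$ and $\nabla Z_1$ are $o(\sigma)$. Hence
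$$\nabla\log Z_0=\nabla\log Z+o(\sigma),\qquad\nabla^2\log Z_0\preceq\nabla^2\log Z+o(\sigma)I .$$
Moreover, in $C^2$,
$$\sigma^{-1}(\log Z_0-\lambda q/2)=X-\eta q/2-\kappa q^2/4+o(1).$$
Both points are therefore $o(1)$-stable for $\mathcal L_\eta$ with $X$ in place of $Y$.

If $\gamma\le e$, every $\eta$ is admissible. If $\gamma>e$ and $\beta\le\beta_g$, then $\eta\ge2\sqrt e-\kappa-o(1)$, so $\eta$ is admissible after an $o(1)$ change.

*Transfer to the Gaussian field.* Define
$$\mathcal T=\min_{\theta,\theta',\eta}\ \max_{|y|,|y'|\le t}\big[\mathcal L_\eta(\theta+y)-\mathcal L_\eta(\theta)+\mathcal L_\eta(\theta'+y')-\mathcal L_\eta(\theta')\big].$$
The minimum runs over admissible $\eta$ and pairs with $|\theta-\theta'|^2\ge\delta/2$, in the bounded ranges just obtained. By Lemma 3, our two points give $\mathcal T(X)\le C_1t^{5/2}+o(1)$, with $C_1$ independent of $t$.

If $\mathcal T(Y)\le3C_1t^{5/2}$, Taylor expansion in the directions $\pm y$ produces two separated $C\sqrt t$-stable points. For small $t$, Lemma 7 excludes this w.h.p. Lemma 4 then gives $\mathcal T(X)\ge2C_1t^{5/2}$ w.h.p., a contradiction. ∎

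## VI. The glass phase

We prove Theorem 3. Let $\kappa_N=1/(N\sigma)\to\kappa\in(\sqrt e,\infty]$, and write $\beta=N+B$ with $B=1-2\sqrt e/\kappa+\tau$. Set
$$\mathcal L=\sigma^{-1}(\log Z_0-\lambda q/2)=\sigma^{-1}\log(1+\sigma X)-V_N(q).$$
The first term is $X+o(1)$ in $C^2$. By (S2), the deterministic term is $V_N=\kappa_N[(q-B)^2/4+O(1/N)]$ plus a constant, in $C^2$ on compact subsets of $q>0$.

### A. Concavity near the top

If $\kappa<\infty$, Lemma 5 gives $\mathcal F'(1^+)=\kappa\tau/2$ and $\mathcal F''(1^+)<0$. Since $\mathcal F''$ does not depend on $\tau$, for small $\tau>0$ there is $q_*>1$ with $\mathcal F'(q_*)=0$ and $\mathcal F''(q_*)<0$. Put $q_N=q_*$.

If $\kappa=\infty$, allow any $\tau>0$. Put $q_*=B>1$, and let $q_N\to q_*$ be the nearby minimizer of $V_N$.

Restrict $q$ to a small interval $I_*$ around $q_*$, and let $\mathcal L^*=\mathcal E(q_*)-V_N(q_N)$. In both cases, Lemmas 3 and 4 show that w.h.p., uniformly on this shell,
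$$\mathcal L(\theta)\le\mathcal L^*-c(q-q_*)^2+o(1). \tag{S15}$$
Use coordinates $(q,\omega)\in I_*\times S^{N-1}$ with the product metric.

**Lemma 8.** There are $c,\delta>0$ such that w.h.p. $\operatorname{Hess}\mathcal L\preceq-cI$ within distance $\delta$ of every point with $\mathcal L\ge\mathcal L^*-\delta$.

*Proof.* Such a point has $|q-q_*|\le C\sqrt\delta$ and $X(q_*,\omega)\ge\mathcal E(q_*)-C\sqrt\delta$. Fix a small $t$, and then take $\delta$ much smaller. Transfer (S13), with $\varepsilon=0$, to $X$ by Lemma 4. Apply it to the points $(q_*,\exp_\omega(\pm tu))$, where $u$ is a unit tangent vector. By Lemma 3,
$$t^2\operatorname{Hess}X[u,u]\le-ct^2+Ct^{5/2}+C\sqrt\delta+o(1).$$
So the angular block of the Hessian is at most $-c_1I$, with $c_1$ independent of $t$ and $\delta$.

If $\kappa=\infty$, the radial entry tends to $-\infty$ and the other blocks are bounded, which suffices.

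If $\kappa<\infty$, the Hessian is bounded. It is therefore at most $-c_1/2$ on unit vectors whose radial component satisfies $|\dot q|\le c_2$, for a small constant $c_2$. For any other unit vector, apply (S15) at times $\pm t$ along its geodesic. This bounds the second derivative by $-2cc_2^2+C\sqrt t+C\delta/t^2+o(1)$, which is negative.

Lemma 3 extends the bound to the $\delta$-neighborhood. ∎

Two consequences follow. First, local maxima above $\mathcal L^*-\delta$ are $\delta$-separated, so there are at most $e^{CN}$ of them.

Second, if $\delta'\ll\delta^2$, every point above $\mathcal L^*-\delta'$ is within $C\sqrt{\delta'}$ of a local maximum that is at least as high. To see this, maximize $\mathcal L$ on the closed $\delta$-ball around the point. If the maximizer is at distance $d$, the midpoint has value at least $\mathcal L^*-\delta'+cd^2/8$. By (S15), $d\le C\sqrt{\delta'}<\delta$.

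### B. Exponentially many maxima

Fix a small $\varepsilon>0$. Keep the first $\lfloor(1-\varepsilon)K\rfloor$ patterns, and resample the others independently $\lceil e^{c'N}\rceil$ times. This gives fields $X^i$. Let $\theta_i$ maximize $X^i$ on the sphere $|\theta|^2=q_*$.

By Lemma 4 and (S13), each of the following holds on that sphere with probability $1-e^{-c_\varepsilon N}$, where $c$ is the constant in (S13):

- $X^i(\theta_i)\ge\mathcal E(q_*)-c\varepsilon/8$;
- $\max(X^i-X)\le C\sqrt\varepsilon$, because $Y^1-Y^2$ has the law of $\sqrt{2\varepsilon}\,Y$;
- for $i\ne j$, $X^i(\theta)+X^j(\theta')\le2\mathcal E(q_*)-c\varepsilon/2$ whenever $|\theta-\theta'|^2\le4s_0$.

For $c'<c_\varepsilon/2$, all these events hold together w.h.p. The points $\theta_i$ are then $2\sqrt{s_0}$-separated. After rescaling to squared radius $q_N$, they satisfy $\mathcal L\ge\mathcal L^*-C\sqrt\varepsilon$. Since $s_0$ and $\delta$ do not depend on $\varepsilon$, a small $\varepsilon$ yields $e^{c'N}$ distinct local maxima of $\mathcal L$ above $\mathcal L^*-\delta/4$.

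### C. Removal of the truncation

Let $\mathcal L^\mu$ be obtained by deleting the $\mu$-th summand from $X$, and put $\iota=Ce^L/\sqrt{NK}$. The values, gradients and Hessians of $\mathcal L$ and $\mathcal L^\mu$ differ by at most $\iota$, $\iota\sqrt N$ and $\iota N$, respectively. Since $\sigma\le1/N$, we have $\iota N^{3/2}\to0$.

For $0\le j\le N^{3/2}$, let $\mathcal M_j$ and $\mathcal M_j^\mu$ be the sets of local maxima of $\mathcal L$ and $\mathcal L^\mu$ in the shell with value at least $\mathcal L^*-\delta/4-j\iota$. Lemma 8 gives injections
$$\mathcal M_j\to\mathcal M_{j+1}^\mu\to\mathcal M_{j+2}$$
that move each point by at most $C\iota\sqrt N$. They change $v_\mu\cdot\theta$ by $o(1)$.

The set $\mathcal M_{j+1}^\mu$ is independent of $v_\mu$. Whenever it is finite and nonempty, the expected fraction of its points with $v_\mu\cdot\theta>L-2$ is at most $e^{-cL^2}\le K^{-10}$. By Markov's inequality, w.h.p. this fraction is at most $K^{-2}$ for all $j$ and $\mu$. Hence at most $|\mathcal M_{j+2}|/K$ points of $\mathcal M_j$ have $\max_\mu v_\mu\cdot\theta>L-1$.

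Since $e^{c'N}\le|\mathcal M_j|\le e^{CN}$ throughout the range of $j$, some $j$ has $|\mathcal M_{j+2}|\le2|\mathcal M_j|$. At least half of the points of this $\mathcal M_j$ then have a neighborhood on which $Z=Z_0$.

These points are nondegenerate local maxima of $\log Z-\lambda q/2$, so they are attractors of the original network. They satisfy $\lambda|\theta-\theta'|^2\ge c$ pairwise, and $\log K-H(w)=\lambda q-\log Z\le C$. This proves Theorem 3. ∎
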